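\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf Projection-based Controllers on Non-strict Sectors:\\ Exact Conditions for Stabilizing All Detectable Dissipative Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projection-based controller (PBC) confines its input-output pair to a sector. Chu, van den Eijnden and Heemels proved that a single-input single-output PBC globally asymptotically stabilizes every detectable $(q,s,r)$-dissipative plant if the supply rate is strictly negative on the sector and the internal controller dynamics are input-to-state stable. Neither hypothesis is necessary, and the first excludes the hybrid integrator-gain system on passive plants. Assuming only that the supply rate is nonpositive on the sector, we give three conditions on the controller that are together necessary and sufficient for stabilizing all such plants with continuous vector fields. If the sector does not contain the zero gain, nonpositivity is necessary as well. For passive plants, the sector $[0,k]$, and linear unprojected dynamics with a stable internal part and a positive integrator gain, we identify a sharp threshold for that gain. Above it every plant in the class is stabilized, and below it some lossless linear plant is not. Two examples illustrate the results.
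\end{abstract}

\section{Introduction}

Projection-based controllers (PBCs) follow prescribed dynamics while their input-output pair is inside a sector, and are corrected when the pair is about to leave it. The best-known instance is the hybrid integrator-gain system (HIGS) \cite{Deenen}, an integrator projected on the sector $[0,k]$, which can avoid overshoot that is unavoidable with linear control \cite{Eijnden}. Existence of solutions for nonlinear plants and controllers was established by Heemels and Tanwani \cite{HT}.

Chu, van den Eijnden and Heemels \cite[Theorem~1]{Chu} showed that a single PBC stabilizes a whole class of nonlinear plants, namely all that are detectable and $(q,s,r)$-dissipative. Their theorem has two hypotheses. The supply rate must be strictly negative on the sector away from its apex, and the controller states that are not projected must be input-to-state stable (ISS). For passive plants the first hypothesis requires a positive lower sector bound, so the HIGS is not covered. The restriction cannot simply be dropped: on an edge of the sector where the supply rate vanishes, the controller may stay forever without removing energy from the plant.

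Related sufficient conditions are known for other hybrid controllers. Forni, Ne\v{s}i\'c and Zaccarian \cite{Forni} use resets to make nonlinear controllers passive. Le and Teel \cite{LeTeel} prove that strictly passive soft-reset controllers stabilize detectable passive plants, provided that bounded controller motions with zero output have input and state tending to zero. Shi et al.\ \cite{Shi} treat the HIGS with linear negative imaginary plants. In the converse direction, Colgate and Hogan \cite{Colgate} and Stramigioli \cite{Stramigioli} construct passive environments that destabilize a nonpassive system. Khong and van der Schaft \cite{KvdS} and Khong and Kao \cite{KK} derive passivity and integral quadratic constraints from robust input-output stability. These converse theorems do not decide whether the state converges when the controller is already dissipative by construction.

In this paper we decide that question for single-input single-output PBCs. We call a PBC \emph{universal} if it globally asymptotically stabilizes every plant in the class considered in \cite{Chu}. Our main contribution, Theorem~\ref{thm:main}, is a necessary and sufficient condition for universality on every sector where the supply rate is nonpositive. It contains the theorem of \cite{Chu}, covers the HIGS, and determines what has to replace ISS. For first-order controllers it reduces to a sign condition. Theorem~\ref{thm:sector} shows that nonpositivity is itself necessary if the sector does not contain the zero gain, so for those sectors the characterization needs no assumption on the sector at all. Theorem~\ref{thm:linear} concerns passive plants, the sector $[0,k]$, and linear unprojected dynamics with a positive integrator gain. Except for one critical value of the gain, universality is then equivalent to the absolute stability of a system built from the controller alone.

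Sufficiency is proved by an invariance argument in the spirit of \cite{Chu,LeTeel,Ryan}, and one of our conditions refines the zero-output assumption of \cite{LeTeel}. Most of the work goes into necessity. We describe exactly which controller signals can occur in closed loop, by constructing for each of them a time-invariant, detectable, dissipative plant with at most seven states that produces it.

Section~\ref{sec:system} describes the feedback system and the problem. Section~\ref{sec:design} introduces the design conditions and ways to check them. The main results are proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\section{System description and problem formulation}\label{sec:system}

We use the setting of \cite{Chu}. The Euclidean norm is denoted by $|\cdot|$, and $[a]_+=\max\{a,0\}$.

\subsection{System configuration and plant model}

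The plant is
\begin{equation}\label{eq:plant}
\dot x=f_p(x,u),\qquad y=G_px,
\end{equation}
where $x\in\R^n$, $u,y\in\R$, and $f_p$ is continuous. Solutions need not be unique. We fix the supply rate
\[
w(u,y)=qu^2+2suy+ry^2 .
\]

\begin{definition}
The plant is \emph{$(q,s,r)$-dissipative} if there is a positive definite, radially unbounded $C^1$ function $V_p$ such that
\begin{equation}\label{eq:diss}
\nabla V_p(x)^\top f_p(x,u)\le w(u,G_px)\qquad\text{for all }x,u.
\end{equation}
It is \emph{detectable} if all maximal solutions of $\dot x=f_p(x,0)$ are defined on $[0,\infty)$ and those with $y\equiv0$ tend to zero. The set of plants of any dimension with both properties is denoted by $\cP$.
\end{definition}

Passivity corresponds to $(q,s,r)=(0,\frac12,0)$. At $x=0$, inequality \eqref{eq:diss} reads $0\le qu^2$, so $\cP$ is empty if $q<0$. \emph{Throughout, we assume $q\ge0$ and $(q,s,r)\ne(0,0,0)$.}

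The plants that we construct in Section~\ref{sec:signals} have $y=x_1$ and $V_p=|x|^2$. For such plants, \eqref{eq:diss} with $u=0$ gives $\dot V_p\le|r|V_p$, so the completeness required by detectability is automatic. A basic example, in any dimension, is
\begin{equation}\label{eq:g0}
g_0(x,u)=(su,0,\dots,0)^\top-(1+|r|)x .
\end{equation}
It belongs to $\cP$ because
\begin{equation}\label{eq:g0diss}
2x^\top g_0(x,u)\le w(u,x_1)-|x|^2 .
\end{equation}

\subsection{Projection-based control}

The unprojected controller has input $v\in\R$, state $z=(z_1,z_2)\in\R\times\R^{m-1}$, output $z_1$, and dynamics
\begin{equation}\label{eq:controller}
\dot z_1=f_1(z_1,z_2,v),\qquad \dot z_2=f_2(z_1,z_2,v),
\end{equation}
with $f_1$ and $f_2$ continuous. The interconnection is $v=y$, $u=-z_1$. Given $k_1<k_2$, let $J(v)$ be the closed interval with endpoints $k_1v$ and $k_2v$. The sector $[k_1,k_2]$ is the set
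\[
S=\{(v,z_1)\in\R^2\mid z_1\in J(v)\}.
\]
On $S$ we have $|z_1|\le\kappa|v|$, where $\kappa=\max\{|k_1|,|k_2|\}$.

Let $\xi=(x,z)$, let $f(\xi)$ be the unprojected closed-loop vector field, and put $\cS=\{\xi\mid(G_px,z_1)\in S\}$ and $\cE=\{0\}\times\R^m$. The closed-loop PBC system is
\begin{equation}\label{eq:cl}
\dot\xi=\operatorname*{argmin}\big\{\,|\eta-f(\xi)| \;\big|\; \eta\in T_{\cS}(\xi),\ \eta-f(\xi)\in\cE\,\big\},
\end{equation}
where $T_{\cS}(\xi)$ is the tangent cone. A solution is a locally absolutely continuous curve in $\cS$ that satisfies \eqref{eq:cl} almost everywhere.

We also need a description of the controller that does not mention a plant.

\begin{definition}
A \emph{trajectory} of the PBC is a pair $(v,z)$ on $[0,T)$, $0<T\le\infty$, such that $v$ is $C^1$, $z$ is locally absolutely continuous, $(v,z_1)$ stays in $S$, and almost everywhere
\begin{equation}\label{eq:vi}
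\dot z_2=f_2(z_1,z_2,v),\qquad
\big(\dot z_1-f_1(z_1,z_2,v)\big)(k_iv-z_1)\ge0,\quad i=1,2 .
\end{equation}
\end{definition}

By convexity, $k_iv$ in \eqref{eq:vi} may be replaced by any point of $J(v)$. Thus \eqref{eq:vi} is a perturbed sweeping process in the sense of Moreau \cite{Moreau}. Lemma~\ref{lem:equiv} below shows that it agrees with \eqref{eq:cl}.

\subsection{Problem formulation}

System \eqref{eq:cl} is \emph{globally asymptotically stable} (GAS) if a solution starts from every point of $\cS$, every solution extends to $[0,\infty)$, the origin is Lyapunov stable, and every solution on $[0,\infty)$ tends to zero. We use the same notion for ordinary differential equations.

\begin{definition}
The PBC is \emph{universal} if \eqref{eq:cl} is GAS for every plant in $\cP$.
\end{definition}

The theorem of \cite{Chu} gives sufficient conditions for universality. The problem addressed here is to find conditions on $f_1$, $f_2$, $k_1$ and $k_2$ that are also necessary.

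\section{Design of projection-based controllers}\label{sec:design}

We first discuss the sector and then the unprojected dynamics. Define
\[
\ell(v,z_1)=-w(-z_1,v),\qquad p(k)=qk^2-2sk+r ,
\]
so that $\ell(v,kv)=-p(k)v^2$. In closed loop $\dot V_p\le-\ell$, so $\ell$ is the power that the controller absorbs.

\begin{assumption}\label{as:sector}
$p(k)\le0$ for all $k\in[k_1,k_2]$. Equivalently, $\ell\ge0$ on $S$.
\end{assumption}

The matrix inequality in \cite[Assumption~2]{Chu} implies $p<0$ on $[k_1,k_2]$; we call such a sector \emph{strict}. Since $p$ is a nonzero convex polynomial, under Assumption~\ref{as:sector} it can vanish in $[k_1,k_2]$ only at the endpoints. We call edge $i\in\{1,2\}$ \emph{lossless} if $p(k_i)=0$. For passive plants, Assumption~\ref{as:sector} means $k_1\ge0$, and the lower edge is lossless when $k_1=0$.

The conditions on the dynamics refer to the following types of trajectories.

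\begin{definition}\label{def:types}
A trajectory $(v,z)$ on $[0,T)$ is
\begin{enumerate}[(a)]
\item \emph{regular} if $v$ and $\dot v$ are bounded and $\dot v(t)$ is a uniformly continuous function of $(t,z_1(t))$;
\item \emph{fading} if $T<\infty$, or if $T=\infty$ and $(v(t),\dot v(t))\to0$;
\item \emph{persistent} if $T=\infty$ and $\liminf_{t\to\infty}\int_t^{t+\tau}v^2>0$ for some $\tau>0$;
\item \emph{admissible} if it is regular, is fading or persistent, and satisfies
\begin{equation}\label{eq:energy}
\sup_{t<T}\int_0^t\ell(v,z_1)<\infty ;
\end{equation}
\item a \emph{lossless motion} if it is bounded, regular and persistent, and $\ell(v,z_1)\equiv0$.
\end{enumerate}
\end{definition}

Our three conditions are:
\begin{enumerate}[(C1)]
\item The origin of $\dot z_2=f_2(0,z_2,0)$ is GAS.
\item Every admissible trajectory is bounded.
\item There is no lossless motion.
\end{enumerate}

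Condition (C3) involves the unprojected dynamics only on the lossless edges. Put $\sigma_1=1$ and $\sigma_2=-1$. Under Assumption~\ref{as:sector}, on each interval where $v\ne0$ a lossless motion has $z_1=k_iv$ for one lossless edge $i$. There \eqref{eq:vi} becomes
\begin{equation}\label{eq:edge}
\dot z_2=f_2(k_iv,z_2,v),\qquad \sigma_i\,v\,f_1(k_iv,z_2,v)\le\sigma_ik_i\,v\dot v .
\end{equation}
Conditions (C2) and (C3) can be checked by Lyapunov inequalities.

\begin{proposition}\label{prop:tests}
Let Assumption~\ref{as:sector} hold.
\begin{enumerate}[(i)]
\item Condition (C2) holds if bounded inputs $(z_1,v)$ produce bounded $z_2$. It also holds if there are a radially unbounded $C^1$ function $U\ge0$ and a continuous function $C$ such that
\begin{equation}\label{eq:testC2}
\nabla U(z_2)^\top f_2(z_1,z_2,v)\le C(v)\,\ell(v,z_1)\qquad\text{for all $z_2$ and all $(v,z_1)\in S$.}
\end{equation}
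\item Condition (C3) holds if the sector is strict. It also holds if there are a $C^1$ function $U$, of any sign, and a continuous positive definite function $\rho$ such that, for each lossless edge $i$,
\begin{equation}\label{eq:testC3}
\nabla U(z_2)^\top f_2(k_iv,z_2,v)\le\sigma_i\,v\,f_1(k_iv,z_2,v)-\rho(v)\qquad\text{for all }z_2,v.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Along an admissible trajectory, $v$ and $z_1$ are bounded and $\ell\ge0$ is integrable. This gives both claims in (i).

On a strict sector, $\ell\equiv0$ forces $v\equiv0$, so there is no lossless motion. Now assume \eqref{eq:testC3} and consider a lossless motion. Let $\Psi=\sigma_ik_iv^2/2$ on each interval where $v\ne0$ and edge $i$ is active, and let $\Psi=0$ where $v=0$. Then $\Psi$ is a bounded $C^1$ function of time. By \eqref{eq:edge} and \eqref{eq:testC3},
\[
\frac{d}{dt}\big(U(z_2)-\Psi\big)\le-\rho(v).
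\]
Hence $\rho(v)$ is integrable. Since $v$ is bounded and Lipschitz, Barbalat's lemma gives $v\to0$, which contradicts persistence.
\end{proof}

\section{Main results}\label{sec:main}

After two preliminary lemmas, we show that under Assumption~\ref{as:sector} the admissible trajectories are exactly those that occur in closed loop. The stability theorems are derived from this.

\subsection{Existence of solutions}

By \cite[Theorem~8]{HT}, for continuous $f_p$, $f_1$, $f_2$ a local solution of \eqref{eq:cl} starts from every point of $\cS$. No dissipativity is needed. By \cite[(23)]{HT}, the projection leaves $\dot x$ and $\dot z_2$ unchanged, and it replaces $f_1$ by the nearest point of
\[
I=\{\eta\in\R\mid(\dot v,\eta)\in T_S(v,z_1)\},\qquad \dot v=G_pf_p(x,-z_1).
\]
(If $G_p=0$, then $\cS=\{z_1=0\}$ and both statements are immediate.)

\begin{lemma}\label{lem:equiv}
A curve $(x,z)$ solves \eqref{eq:cl} if and only if $\dot x=f_p(x,-z_1)$ and $(G_px,z)$ is a trajectory. Every trajectory satisfies $\dot z_1\in\{f_1,k_1\dot v,k_2\dot v\}$ almost everywhere.
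\end{lemma}

\begin{proof}
In both descriptions $x$, and hence $v$, is $C^1$. We use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

If $z_1$ is interior to $J(v)$, both descriptions say $\dot z_1=f_1$. At almost every time with $v\neq0$ and $z_1=k_iv$, we have $\dot z_1=k_i\dot v$. This is the endpoint of the half-line $I=\{\eta\mid\sigma_iv(\eta-k_i\dot v)\ge0\}$. It is the point of $I$ nearest to $f_1$ exactly when $\sigma_iv(f_1-k_i\dot v)\le0$, which is \eqref{eq:vi}. At almost every time with $v=0$, we have $z_1=\dot z_1=\dot v=0$ and $I=\{0\}$, and both descriptions hold.
\end{proof}

In particular, a bounded solution on a finite interval $[0,T)$ has a bounded derivative. It therefore has a limit in $\cS$ and can be continued. Trajectories with a prescribed input $v\in C^1[0,\infty)$ also exist from every initial state with $z_1(0)\in J(v(0))$, and they continue as long as they are bounded. To see this, use the auxiliary plant $\dot\tau=1$, $\dot y=\dot v(|\tau|)$.

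The next lemma is a standard consequence of (C1); compare \cite{Sontag}.

\begin{lemma}\label{lem:z2}
Suppose that (C1) holds. For every $\varepsilon>0$ there is $\delta>0$ such that every trajectory with $|z_2(0)|\le\delta$ and $\sup|v|\le\delta$ satisfies $\sup|z_2|\le\varepsilon$. Moreover, every bounded trajectory on $[0,\infty)$ with $v\to0$ satisfies $z\to0$.
\end{lemma}

\begin{proof}
By Kurzweil's converse theorem for continuous vector fields \cite{Kurzweil,CLS}, there is a smooth, positive definite, radially unbounded $U$ with $\nabla U^\top f_2(0,z_2,0)<0$ for $z_2\ne0$. Let $0<c_1\le c_2$. By compactness there is $\delta>0$ such that $\nabla U^\top f_2(z_1,z_2,v)\le-\delta$ whenever $c_1\le U(z_2)\le c_2$, $(v,z_1)\in S$ and $|v|\le\delta$. So while $|v|\le\delta$, the set $\{U\le c_1\}$ is invariant, and a trajectory confined to $\{U\le c_2\}$ enters it in finite time. Both claims follow because $c_1$ is arbitrary.
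\end{proof}

\subsection{Signals produced by dissipative plants}\label{sec:signals}

\begin{lemma}\label{lem:forward}
Let Assumption~\ref{as:sector} hold, and let $(x,z)$ solve \eqref{eq:cl} on $[0,T)$ for a plant in $\cP$. Then the trajectory $(y,z)$ is admissible. If $T=\infty$ and the trajectory is not persistent, then $x\to0$.
\end{lemma}

\begin{proof}
Since $\dot V_p\le-\ell\le0$, the state $x$ is bounded and \eqref{eq:energy} holds. Then $z_1$ is bounded and $x$ is Lipschitz. The trajectory is regular because $\dot v=G_pf_p(x,-z_1)$ and $f_p$ is uniformly continuous on compact sets. If $T<\infty$ there is nothing more to prove.

Let $T=\infty$ and suppose that the trajectory is not persistent. Choose $t_j\ge j$ with $\int_{t_j}^{t_j+j}y^2\le1/j$. A subsequence of $x(t_j+\cdot)$ converges locally uniformly to some $\bar x$ with $G_p\bar x\equiv0$. Since $|z_1|\le\kappa|y|$, the shifted inputs tend to zero locally uniformly, so $\bar x$ solves $\dot x=f_p(x,0)$. Detectability gives $\bar x\to0$. But $V_p(\bar x)$ is constant and equal to $\lim_{t\to\infty}V_p(x(t))$. This limit is therefore zero, and $x\to0$. It follows that $\dot x\to f_p(0,0)$, which must vanish because $x$ is bounded. Hence the trajectory is fading.
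\end{proof}

We say that a plant \emph{realizes} a trajectory $(v,z)$ if it has a solution with input $u=-z_1$ and output $v$. By Lemma~\ref{lem:equiv}, this solution and $z$ together solve \eqref{eq:cl}. The next two lemmas are the converse of Lemma~\ref{lem:forward}. In the first, the decreasing energy of the plant serves as a clock.

\begin{lemma}\label{lem:fading}
Under Assumption~\ref{as:sector}, every admissible fading trajectory is realized by a plant in $\cP$ with two states.
\end{lemma}

\begin{proof}
Write $\ell(t)$ for $\ell(v(t),z_1(t))$, and set $\ell(t)=0$ for $t\ge T$. Choose a continuous nonincreasing function $\beta$ on $[0,\infty)$ that tends to zero and satisfies $\beta\ge v^2$ on $[0,T)$. Let $\dot B=\beta-B$ with $B(0)>\beta(0)$. Then $B>\beta$, $-B\le\dot B<0$, and $B\to0$. Put
\[
E(t)=2B(t)+\int_t^\infty\ell,\qquad \gamma(t)=\Big(v(t),\sqrt{E(t)-v(t)^2}\Big)\quad(t<T).
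\]
The function $E$ decreases strictly to zero. The curve $\gamma$ is $C^1$, with $\gamma_2\ge\sqrt B$ and $|\gamma|^2=E$. Hence
\begin{equation}\label{eq:curve}
2\gamma^\top\dot\gamma=w(u,v)+2\dot B .
\end{equation}
Since $0\le\ell\le Cv^2$ for some constant $C$, and $v^2\le B$,
\begin{equation}\label{eq:speed}
|\dot\gamma_2|=\frac{|2\dot B-\ell-2v\dot v|}{2\gamma_2}\le(1+C/2)\sqrt B+|\dot v| .
\end{equation}

We claim that there is a continuous map $h:\R^2\times\R\to\R^2$ with
\[
h(\gamma(t),u(t))=\dot\gamma(t)\quad(t<T),\qquad h(0,\cdot)=g_0(0,\cdot).
\]
On a bounded subinterval of $[0,T)$, the time $t$ is a Lipschitz function of $|\gamma(t)|^2$, because $\dot E\le2\dot B<0$. By regularity, $\dot\gamma(t)$ is there a uniformly continuous function of $(t,u(t))$, and hence of $(\gamma(t),u(t))$. If $T<\infty$, the first prescription therefore extends continuously to the closure of the curve $(\gamma,u)$, and this closure does not meet $\{0\}\times\R$. If $T=\infty$, the closure adds only the point $(0,0)$, and \eqref{eq:speed} gives $\dot\gamma\to0=g_0(0,0)$. In both cases the Tietze extension theorem proves the claim.

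For $x\neq0$ let $t_x=E^{-1}(\min\{|x|^2,E(0)\})$ and $\rho(x)=\min\{|x|^2,-2\dot B(t_x)\}$, and let $\rho(0)=0$. Then $\rho$ is continuous and positive definite, and $\rho(\gamma(t))\le-2\dot B(t)$. Define $y=x_1$, $f_p(0,u)=g_0(0,u)$, and
\[
f_p(x,u)=h(x,u)-\big[2x^\top h(x,u)-w(u,x_1)+\rho(x)\big]_+\frac{x}{2|x|^2}\qquad(x\ne0).
\]
By \eqref{eq:g0diss}, the correction term has norm at most $|h(x,u)-g_0(x,u)|$. So $f_p$ is continuous, also at $x=0$. By \eqref{eq:curve}, the correction vanishes along $(\gamma,u)$, so the plant realizes the trajectory. Finally, $2x^\top f_p\le w-\rho$ everywhere, which gives dissipativity and detectability.
\end{proof}

A persistent signal may never repeat, and yet it has to be generated by finitely many bounded states. We achieve this with two scalar registers. While one of them encodes the current piece of the signal, the other is erased and loaded with the next piece. Assumption~\ref{as:sector} is not needed here.

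\begin{lemma}\label{lem:persistent}
Every admissible persistent trajectory is realized by a plant in $\cP$ with seven states.
\end{lemma}

\begin{proof}
\emph{Step 1: encoding the signal.} A bounded uniformly continuous function on a subset of $\R^2$ has a bounded uniformly continuous extension \cite{McShane}. So by regularity there is such a function $D$ on $\R^2$ with $\dot v(t)=D(t,u(t))$. By the Arzel\`a--Ascoli theorem, the functions $D_j=D(j+\cdot,\cdot)$, $j=0,1,\dots$, lie in a compact subset of $C(\R^2)$, which carries the metrizable topology of locally uniform convergence. Every nonempty compact metric space is a continuous image of the Cantor set. Interpolating linearly across the gaps of the Cantor set, and extending by constants outside $[0,1]$, we obtain a continuous map $\Lambda:\R\to C(\R^2)$ and numbers $c_j\in[0,1]$ with $\Lambda(c_j)=D_j$.

\emph{Step 2: the registers.} Let $\phi$ be continuous and $2$-periodic, zero on $[-\frac23,\frac23]$, nonpositive on $[\frac23,1]$ with integral $-1$, and nonnegative on $[1,\frac43]$ with integral $1$. Consider
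\[
\dot R_i=2\phi(t-i)\sqrt{|R_i|},\qquad i=0,1 .
\]
While $R_i>0$, the derivative of $\sqrt{R_i}$ is $\phi(t-i)$. Let $j\equiv i\pmod 2$. A solution with value in $[0,1]$ at time $j+\frac23$ reaches zero by time $j+1$. It may stay at zero until any chosen time in $[j+1,j+\frac43]$ and then leave. In this way it can reach any value in $[0,1]$ at time $j+\frac43$. Hence there are $C^1$ solutions $R_0,R_1$ with values in $[0,1]$ such that
\[
R_{j\bmod2}(t)=c_j\qquad\text{for }|t-j|\le\tfrac23,\quad j=0,1,\dots
\]
Choose a continuous $\chi$, supported in $[-\frac23,\frac23]$, with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For $t\ge0$,
\[
\dot v(t)=\sum_{j\in\mathbb Z}\chi(t-j)\,\Lambda\big(R_{j\bmod2}(t)\big)\big(t-j,u(t)\big).
\]
As a function of $(t,R_0,R_1,u)$, the right-hand side is continuous and $2$-periodic in $t$. Put $a=(\cos\pi t,\sin\pi t,R_0,R_1)$. By the Tietze theorem there are continuous maps $g:\R^4\times\R\to\R$ and $h:\R^4\to\R^4$ such that $\dot v=g(a,u)$ and $\dot a=h(a)$.

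\emph{Step 3: the plant.} Let $\dot\mu=-\mu+v^2$ with $\mu(0)=1$. Then $\mu$ is bounded, and persistence gives $\mu\ge\delta$ for some $\delta>0$. The plant has state $x=(\bar x,x_7)$, where $\bar x=(y,\mu,a)\in\R^6$. Define
\[
F(\bar x,u)=\big(g(a,u),\,-\mu+y^2,\,h(a)\big),
\]
and, for $x_7>0$,
\[
g_1(x,u)=\Big(F(\bar x,u),\ \frac{w(u,y)-2\bar x^\top F(\bar x,u)-[\delta-\mu]_+}{2x_7}\Big).
\]
Let $\psi:\R\to[0,1]$ be smooth, zero on $(-\infty,\frac12]$, and one on $[1,\infty)$. The vector field
\[
f_p=(1-\psi(x_7))g_0+\psi(x_7)g_1
\]
is continuous on $\R^7\times\R$. By \eqref{eq:g0diss},
\[
2x^\top f_p\le w(u,y)-(1-\psi)|x|^2-\psi\,[\delta-\mu]_+ ,
\]
so the plant is dissipative. If $u\equiv y\equiv0$, then $\dot\mu=-\big(1+(1-\psi)|r|\big)\mu$, so $\mu\to0$. Eventually $\frac{d}{dt}|x|^2\le-\min\{|x|^2,\delta/2\}$, and $x\to0$. Thus the plant is detectable.

Finally, let $\bar x(t)=(v(t),\mu(t),a(t))$ be the bounded curve constructed above, and put
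\[
x_7(t)=\Big(E_0-\int_0^t\ell-|\bar x(t)|^2\Big)^{1/2}.
\]
By \eqref{eq:energy}, $x_7\ge1$ for all $t$ if the constant $E_0$ is large enough. Along this curve $\psi=1$ and $[\delta-\mu]_+=0$, so differentiation gives $\dot x=f_p(x,u)$.
\end{proof}

\begin{remark}\label{rem:lipschitz}
The registers use nonuniqueness of solutions, which the plant class of \cite{Chu} allows. If $v$ is smooth and periodic, they can be omitted: take for $a$ a rotation with the period of $v$, and take $g$ smooth. Step~3 then gives a locally Lipschitz plant. This applies to the counterexamples in Corollary~\ref{cor:main}(iii) and Theorem~\ref{thm:sector} below.
\end{remark}

\subsection{Stability analysis}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f_1$ and $f_2$ be continuous, and let the sector satisfy Assumption~\ref{as:sector}. The closed-loop system \eqref{eq:cl} is GAS for every detectable $(q,s,r)$-dissipative plant \eqref{eq:plant} if and only if (C1), (C2) and (C3) hold.
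\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix a plant in $\cP$ and a maximal solution $(x,z)$. Since $V_p$ is nonincreasing, $x$ is bounded. By Lemma~\ref{lem:forward}, $(v,z)$ is admissible, so $z$ is bounded by (C2). The solution is therefore defined on $[0,\infty)$. By Lemma~\ref{lem:equiv}, $z$ is Lipschitz, and regularity then implies that $\dot v$ is uniformly continuous.

Suppose that the trajectory is persistent. There are times $t_j\to\infty$ such that $(v,\dot v,z)(t_j+\cdot)$ converges locally uniformly to some $(\bar v,\dot{\bar v},\bar z)$, and $\dot z(t_j+\cdot)$ converges weakly$^*$ in $L^\infty$ to $\dot{\bar z}$. In each inequality of \eqref{eq:vi}, the first factor converges weakly$^*$ and the second converges locally uniformly. Integrating against nonnegative test functions shows that $(\bar v,\bar z)$ is a trajectory. It is bounded and persistent. It is regular, since $\dot{\bar v}$ inherits the bound and the modulus of continuity of $\dot v$. Since $\ell(v,z_1)$ is nonnegative and integrable, $\ell(\bar v,\bar z_1)\equiv0$. So $(\bar v,\bar z)$ is a lossless motion, contrary to (C3).

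The trajectory is thus not persistent. Lemma~\ref{lem:forward} gives $x\to0$, and Lemma~\ref{lem:z2} gives $z\to0$.

For Lyapunov stability, the inequality $V_p(x(t))\le V_p(x(0))$ makes $\sup|x|$, $\sup|v|$ and $\sup|z_1|$ arbitrarily small when $|x(0)|$ is small. The first part of Lemma~\ref{lem:z2} then does the same for $\sup|z_2|$ when $|z_2(0)|$ is also small.

\emph{Necessity.} Let the PBC be universal. For the plant \eqref{eq:g0}, each solution of $\dot z_2=f_2(0,z_2,0)$ gives a closed-loop solution with $x\equiv0$ and $z_1\equiv0$. This proves (C1), without using Assumption~\ref{as:sector}.

By Lemmas~\ref{lem:fading} and~\ref{lem:persistent}, every admissible trajectory is part of a closed-loop solution for some plant in $\cP$. That solution extends to $[0,\infty)$ and tends to zero. So the trajectory is bounded, which is (C2), and it is not persistent. A lossless motion would be admissible and persistent, so (C3) holds.
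\end{proof}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{as:sector} hold.
\begin{enumerate}[(i)]
\item If the sector is strict, the PBC is universal if and only if (C1) and (C2) hold.
\item If the $z_2$-dynamics are ISS with respect to $(z_1,v)$, the PBC is universal if and only if it has no lossless motion.
\item A first-order PBC ($m=1$) is universal if and only if, for each lossless edge $i$,
\begin{equation}\label{eq:first}
\sigma_i\,v\,f_1(k_iv,v)>0\qquad\text{for all }v\ne0 .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Proposition~\ref{prop:tests}, since ISS implies (C1). For $m=1$, conditions (C1) and (C2) hold trivially. If \eqref{eq:first} holds, so does \eqref{eq:testC3} with $U=0$. If it fails at some $v\ne0$, the constant pair $(v,k_iv)$ is a lossless motion.
\end{proof}

The theorem of \cite{Chu} is the case where the hypotheses of both (i) and (ii) hold. Part (iii) shows that the HIGS, with $f_1=\omega v$, $\omega>0$, and sector $[0,k]$, stabilizes every detectable passive plant.

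\subsection{Necessity of the sector condition}

If the sector does not contain the zero gain, fast variations of the input can hold $z_1$ near a constant, whatever $f_1$ is. A plant can then exploit any gain in the sector.

\begin{theorem}\label{thm:sector}
Let $f_1$ and $f_2$ be continuous, and let $0\notin[k_1,k_2]$. The PBC is universal if and only if Assumption~\ref{as:sector}, (C1), (C2) and (C3) hold.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that universality implies Assumption~\ref{as:sector}. Suppose that the PBC is universal and that $p(k)>0$ for some $k\in[k_1,k_2]$. We may take $k_1<k<k_2$. As noted above, (C1) holds.

The numbers $k/k_1$ and $k/k_2$ are positive, and $1$ lies strictly between them. Choose a smooth $1$-periodic function $\varphi$ whose range is the closed interval between these two numbers. Since $\ell(1,k)<0$, we can let $\varphi=1$ outside a set of such small measure that
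\[
\int_0^1\ell(\varphi(\tau),k)\,d\tau<0 .
\]
Let $v(t)=a\varphi(t/h)$ with $a,h>0$, and take a maximal trajectory with this input and $z(0)=(ak,0)$. Fix $a$ so small that Lemma~\ref{lem:z2} gives $|z_2|\le1$. Then the trajectory is defined on $[0,\infty)$, and $|f_1|\le L$ along it for a constant $L$ independent of $h$.

The point $ak$ lies in $J(v(t))$ for all $t$. So \eqref{eq:vi} gives $(z_1-ak)\dot z_1\le(z_1-ak)f_1$, and hence $\frac{d}{dt}|z_1-ak|\le L$. When $\varphi=k/k_1$ we have $z_1\ge ak$, and when $\varphi=k/k_2$ we have $z_1\le ak$. Thus $z_1=ak$ at some time in every period, and $|z_1-ak|\le2Lh$ throughout. The integral of $\ell$ over any one period is therefore
\[
h\Big(a^2\int_0^1\ell(\varphi(\tau),k)\,d\tau+O(h)\Big),
\]
uniformly over the periods. This is negative for small $h$, so \eqref{eq:energy} holds. The trajectory is regular and persistent. By Lemma~\ref{lem:persistent} it is realized by a plant in $\cP$, and that plant is not stabilized.
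\end{proof}

\begin{remark}
The hypothesis $0\notin[k_1,k_2]$ cannot be omitted. Take passive plants, $m=1$, $f_1=-z_1+v$, and $k_1<0<k_2$, so that Assumption~\ref{as:sector} fails. Using the point $0\in J(v)$ in \eqref{eq:vi} gives $\frac{d}{dt}(V_p+z_1^2/2)\le-z_1^2$. Limits of time shifts have $z_1\equiv0$. They also have $v\equiv0$, because otherwise $0$ would be interior to $J(v)$ and $\dot z_1=v\neq0$. Detectability then shows that $V_p+z_1^2/2\to0$, so this PBC is universal.
\end{remark}

\subsection{Linear controller dynamics and passive plants}

Let $(q,s,r)=(0,\frac12,0)$, let the sector be $[0,k]$ with $k>0$, and let
\begin{equation}\label{eq:linear}
f_1=a_1z_1+cz_2+dv,\qquad f_2=a_2z_1+Az_2+bv ,
\end{equation}
with integrator gain $d>0$. Condition (C1) says that $A$ is Hurwitz, and then (C2) holds too. Consider the auxiliary system
\begin{equation}\label{eq:lure}
\dot\zeta=(A-\theta(t)bc)\zeta,\qquad \theta(t)\in[0,K],
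\end{equation}
with measurable $\theta$. For $A$ Hurwitz, let $K^*\in(0,\infty]$ be the supremum of those $K$ for which \eqref{eq:lure} is exponentially stable, uniformly in $\theta$. This is the absolute stability margin of $(A,b,c)$ for time-varying gains.

\begin{theorem}\label{thm:linear}
Consider \eqref{eq:linear} on the sector $[0,k]$, with $A$ Hurwitz and $d>0$.
\begin{enumerate}[(i)]
\item If $d>1/K^*$, then \eqref{eq:cl} is GAS for every detectable passive plant.
\item If $d<1/K^*$, there is an observable, lossless, linear time-invariant plant for which \eqref{eq:cl} has a nonzero periodic (possibly constant) solution.
\end{enumerate}
\end{theorem}

The threshold does not depend on $k$, $a_1$ or $a_2$. The proof uses the following theorem of Barabanov \cite{Barabanov}; see also \cite{Chitour}. Let $\mathcal M$ be a compact convex set of real matrices with no common nontrivial invariant subspace, and let $\lambda$ be the maximal Lyapunov exponent of $\dot\zeta\in\mathcal M\zeta$. Then there is a norm $\|\cdot\|$ such that all solutions satisfy $\|\zeta(t)\|\le e^{\lambda t}\|\zeta(0)\|$, and from every initial state some solution attains equality for all $t\ge0$.

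The link between absolute stability and periodic motions has a long history \cite{PR,WS}, and closing a recurrent orbit by local controllability is a familiar technique \cite{CK}. Here we need a periodic motion with only finitely many harmonics, so that a linear plant can generate it.

\begin{proof}
By \eqref{eq:edge}, a lossless motion has $z_1\equiv0$ and
\begin{equation}\label{eq:linedge}
\dot z_2=Az_2+bv,\qquad v\,(cz_2+dv)\le0 .
\end{equation}
The inequality says that $v=-\theta cz_2$ for a measurable $\theta$ with values in $[0,1/d]$. If $1/d<K^*$, then $z_2\to0$ and $v\to0$. So (C3) holds, and Theorem~\ref{thm:main} gives (i).

For (ii), fix $K$ with $K^*<K<1/d$. For a periodic input $v$, let $\cH v=cz_2+dv$, where $z_2$ is the unique periodic solution of $\dot z_2=Az_2+bv$. We will find a trigonometric polynomial $\tilde v\not\equiv0$ with $\tilde v\,\cH\tilde v\le0$ everywhere.

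In Kalman form, $A-\theta bc$ is block triangular, and all diagonal blocks except the minimal part are constant Hurwitz matrices. So the minimal part of \eqref{eq:lure} is not exponentially stable. The operator $\cH$ depends only on that part. In Steps 1--3 we may therefore assume that $(A,b,c)$ is minimal, of order $\nu\ge1$.

\emph{Step 1: a solution that does not decay.} A subspace invariant under $A$ and $bc$ either lies in $\ker c$ or contains $b$. By minimality it is trivial. So Barabanov's theorem applies to \eqref{eq:lure}, with $\lambda\ge0$. Choose $N>0$ with $\|e^{AN}\|<1$. Starting on the unit sphere, follow an extremal solution for time $N$, then use $\theta=0$ until the norm is again $1$, and repeat. This gives a solution $\zeta$ with gain $\theta$, and times $t_j$, such that
\[
t_{j+1}\ge t_j+N,\qquad\|\zeta(t_j)\|=1,\qquad\|\zeta(t_j+N)\|\ge1 .
\]
Along a subsequence, $\theta(t_j+\cdot)$ converges weakly$^*$ on $[0,N]$ to a gain $\bar\theta$ with values in $[0,K]$, and $\zeta(t_j+\cdot)$ converges uniformly to a corresponding solution $\bar\zeta$. Since $\|\bar\zeta(N)\|\ge1>\|e^{AN}\bar\zeta(0)\|$, the input $\bar v=-\bar\theta c\bar\zeta$ is nonzero on a set $Z\subset[0,N]$ of positive measure.

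\emph{Step 2: closing the orbit.} Let $\Phi$ be the transition matrix for $\bar\theta$. Replace $\bar\theta$ by $\bar\theta(1+\varphi)$ with $\varphi\in C_c^\infty(0,N)$. The first variation of the endpoint is
\[
\int_0^N\Phi(N,t)\,b\,\bar v(t)\varphi(t)\,dt .
\]
These vectors span $\R^\nu$. Indeed, suppose that a row vector $\psi_N$ annihilates them all, and put $\psi(t)=\psi_N\Phi(N,t)$. Then $\psi b=0$ almost everywhere on $Z$, and $\dot\psi=-\psi A+\bar\theta(\psi b)c$. Differentiating repeatedly on $Z$ gives $\psi A^ib=0$ almost everywhere on $Z$, for every $i\ge0$. Controllability gives $\psi_N=0$.

Choose $\varphi_1,\dots,\varphi_\nu$ whose variations form a basis, and restrict to $\varphi=\sum_i\alpha_i\varphi_i$. The endpoint and its derivative in $\alpha$ depend continuously on $\alpha$, on the initial state, and on the gain in $L^1$. The implicit function theorem therefore gives open neighborhoods $O_0$ of $\bar\zeta(0)$ and $O_1$ of $\bar\zeta(N)$, and $\varepsilon>0$, with the following property. If $\eta_0\in O_0$, $\eta_1\in O_1$ and $\|\hat\theta-\bar\theta\|_{L^1(0,N)}<\varepsilon$, there is $\varphi\in C_c^\infty(0,N)$ with
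\[
\sup|\varphi|<\min\{1,\ 1/(dK)-1\}
\]
such that the gain $\hat\theta(1+\varphi)$ steers $\eta_0$ to $\eta_1$ in time $N$.

Pick $j<j'$ with $\eta_1:=\zeta(t_j+N)\in O_1$ and $\zeta(t_{j'})\in O_0$, and let $T=t_{j'}-t_j$. Consider the gain that equals $\bar\theta$ on $[0,N)$ and $\theta(t_j+\cdot)$ on $[N,T)$. Approximate it in $L^1$ by a smooth $T$-periodic gain $\hat\theta$ with values in $(0,K)$. For a close enough approximation, $\hat\theta$ is within $\varepsilon$ of $\bar\theta$ on $[0,N]$, and on $[N,T]$ it steers $\eta_1$ to a point $\eta_0\in O_0$. Now apply the correction $\varphi$ in each period. We obtain a smooth $T$-periodic gain with values in $(0,1/d)$ and a nonzero $T$-periodic solution. From now on, $\theta$ and $\zeta$ denote this gain and this solution.

\emph{Step 3: finitely many harmonics.} Put $v=-\theta c\zeta$. Then $\cH v=(1-d\theta)c\zeta$. So $v$ and $\cH v$ have the same zeros as $c\zeta$, with the same orders, and they have opposite signs elsewhere.

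Each zero has order less than $\nu$. Otherwise, the identity
\[
cA^{i+1}\zeta=\frac{d}{dt}(cA^i\zeta)+\theta\,(cA^ib)\,c\zeta
\]
shows inductively that $cA^i\zeta$ vanishes there to order at least $\nu-i$, for $i<\nu$. Observability would then give $\zeta=0$ at that time, which is impossible. Hence there are finitely many zeros per period. Let $\Delta(t)$ be the distance from $t$ to the set of zeros, with $\Delta=1$ if there are none. Then $|v|$ and $|\cH v|$ are bounded below by a positive multiple of $\Delta^\nu$.

The operator $\cH$ is bounded on the space $X$ of $T$-periodic $C^\nu$ functions, in which the trigonometric polynomials are dense. For $\tilde v\in X$, let $Q\tilde v$ list the derivatives of orders $0,\dots,\nu-1$ of $\tilde v$ and $\cH\tilde v$ at the zeros in one period. The linear map $Q$ is continuous and has finite-dimensional range. By density, it has a linear right inverse on this range whose values are trigonometric polynomials. Using it to correct an approximating sequence, we find trigonometric polynomials $\tilde v$ arbitrarily close to $v$ in $X$ with $Q\tilde v=Qv$. Taylor's theorem gives
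\[
|\tilde v-v|+|\cH\tilde v-\cH v|\le C\,\|\tilde v-v\|_X\,\Delta^\nu ,
\]
with $C$ independent of $\tilde v$. For a close enough approximation, $\tilde v$ and $\cH\tilde v$ therefore have the same signs as $v$ and $\cH v$. Thus $\tilde v\not\equiv0$ and $\tilde v\,\cH\tilde v\le0$.

\emph{Step 4: the plant.} Let $M$ be the degree of $\tilde v$, and let $\omega=2\pi/T$. Let $\Omega$ be block diagonal, with one scalar zero block and the blocks $\left(\begin{smallmatrix}0&j\omega\\-j\omega&0\end{smallmatrix}\right)$, $j=1,\dots,M$. Put $G_p=(1,\,1,0,\,\dots,\,1,0)$. The plant
\[
\dot x=\Omega x+G_p^\top u,\qquad y=G_px
\]
is observable and satisfies $\frac{d}{dt}|x|^2/2=uy$. It has a periodic solution with $u\equiv0$ and $y=\tilde v$. Take $z_1\equiv0$, and let $z_2$ be the periodic response of the original controller to $\tilde v$. Then \eqref{eq:linedge} holds, so $(\tilde v,z)$ is a trajectory. By Lemma~\ref{lem:equiv}, $(x,z)$ solves \eqref{eq:cl}.
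\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Internal dynamics that are not ISS}

Take a strict sector, any continuous $f_1$, and
\[
\dot z_2=-\frac{z_2}{1+z_2^2}+|v|^\alpha,\qquad\alpha>0 .
\]
A constant input with $|v|^\alpha>\frac12$ makes $z_2$ unbounded, so the theorem of \cite{Chu} does not apply for any $\alpha$. Conditions (C1) and (C3) hold for every $\alpha$. We show that the PBC is universal exactly when $\alpha\ge1$.

Let $U=\log(1+z_2^2)$ and $\eta=z_2/(1+z_2^2)$. Then
\[
\dot U=-2\eta^2+2\eta|v|^\alpha\le\tfrac12|v|^{2\alpha}.
\]
On a strict sector, $\ell$ is at least a positive multiple of $v^2$. So \eqref{eq:testC2} holds for $\alpha\ge1$.

For $\alpha<1$, the unbounded function $z_2=\sqrt{1+t}$ is the response to
\[
v(t)=\Big(\frac1{2\sqrt{1+t}}+\frac{\sqrt{1+t}}{2+t}\Big)^{1/\alpha}.
\]
This input is square integrable, and $(v,\dot v)\to0$. A trajectory with this input and $z_2(0)=1$ is therefore admissible and unbounded. By Lemma~\ref{lem:fading}, some two-state plant in $\cP$ is not stabilized.

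\subsection{A projected integrator with a second-order filter}

Consider passive plants, the sector $[0,k]$, and the unprojected dynamics
\[
\dot z_1=dv+\eta,\qquad\ddot\eta+2\dot\eta+\eta=v,\qquad z_2=(\eta,\dot\eta),\quad d>0 .
\]
For every $d>0$, the internal dynamics are ISS and the unprojected controller is minimum phase. The frequency response of $\cH$ is $d+(1+\mathrm i\omega)^{-2}$. It never lies in $(-\infty,0]$, so no constant or single sinusoid gives a lossless motion. Its real part is nonnegative at all frequencies only if $d\ge\frac18$.

System \eqref{eq:lure} is $\ddot\eta+2\dot\eta+(1+\theta)\eta=0$, and its margin follows from the classical worst-case construction for planar systems \cite{PR,Margaliot}. Between successive extrema of $\eta$, the largest amplification is obtained with $\theta=K$ while $\eta\dot\eta<0$ and $\theta=0$ while $\eta\dot\eta>0$. Integrating the two linear arcs gives the amplification factor
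\[
\sqrt{1+K}\,\exp\Big(-1-\frac{\pi-\arctan\sqrt K}{\sqrt K}\Big).
\]
It increases with $K$ and equals one at $K^*\approx16.85$. By Theorem~\ref{thm:linear}, the PBC is universal for $d>1/K^*\approx0.059$, which is less than half the gain that positive realness of $\cH$ requires. For $d<1/K^*$ it fails to stabilize some lossless linear plant.

\section{Conclusion}\label{sec:conclusion}

For single-input single-output PBCs on sectors where the supply rate is nonpositive, we have characterized the controllers that stabilize all detectable $(q,s,r)$-dissipative plants. The unforced internal dynamics must be GAS, admissible trajectories must be bounded, and there must be no lossless motion. The sector condition is also necessary when the sector does not contain the zero gain.

Three questions remain. We have not characterized universality on sectors that contain the zero gain and violate Assumption~\ref{as:sector}. At the critical gain $d=1/K^*$ in Theorem~\ref{thm:linear}, we have no simpler test than (C3). Finally, our general necessity proof uses plants that are only continuous, and we do not know whether the same conditions are necessary for the smaller class of locally Lipschitz plants.

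\end{document}
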